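# Asymptotic equivalence for regression with uniform or jittered design and stationary Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with Hölder exponent $\alpha$ is observed at $n$ regular, jittered or uniformly distributed times, in continuous-time stationary Gaussian noise whose time scale is the mean spacing. The spectral density is known, smooth and positive away from the origin, and of power type at zero and at infinity. Short memory, long memory and antipersistence are allowed. We show that, above a critical value of $\alpha$, the sample is asymptotically equivalent in Le Cam's sense to the continuous record plus a white noise, whose level is given by a minimization problem. Below that value the equivalence fails. The critical value is $1/2$ for regular and jittered designs. For the uniform design it rises from $1/2$ towards $1$ as the noise becomes smoother. Above it, and for a memory parameter $d\ne1/(8\alpha+2)$, either random design is equivalent to the regular one if and only if $d>1/(8\alpha+2)$ or their white noise levels agree.

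*Key words and phrases.* Aliasing, autocorrelation, Le Cam distance, long memory, non-parametric regression, stochastic sampling.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from pairs $(t_i,y_i)$ with

$$y_i=f(t_i)+Z(nt_i),\qquad i=1,\dots,n, \tag{1.1}$$

where $Z$ is a centered stationary Gaussian process on the real line, independent of the design $\{t_1,\dots,t_n\}$. The correlation of two errors is determined by the time between them, as in an irregularly observed time series. The scaling is that of Bickel and Herzberg (1979).

Porto, Morettin, Percival and Aubin (2016) studied wavelet shrinkage for uniform and jittered designs with short-memory errors. The covariances in their Proposition 1 are essentially those of (1.1) for Ornstein–Uhlenbeck noise, averaged over the design. They found that, for Hölder exponents of at least $1/2$, the data may be handled as equispaced at a cost of at most a logarithm in the rate. They raised long-range and alternating dependence as open problems. One of their motivations was the principle that stochastic sampling trades aliasing for noise (Dippé and Wold, 1985).

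Rates for one loss function do not tell us whether a random sample is as informative as a regular one, or how much noise is received in exchange for aliasing. This paper addresses both questions for all bounded losses at once. We assume a known spectral density that satisfies condition (G) of Section 3, with memory parameter $d\in(-1/2,1/2)$ and smoothness $\nu>0$.

We prove that, for Hölder exponents $\alpha$ above a threshold $\alpha_*$, *sampling is asymptotically equivalent to adding white noise to the continuous record*. Each of the three designs is then summarized by one number, the level of that noise. The threshold is sharp. It has the familiar value $1/2$ for regular and jittered designs, but for the uniform design

$$\alpha_*=\max\Big\{\frac12,\ \max_{q=1,2,\dots}\frac{\min(\nu,q)}{q+1}\Big\}. \tag{1.2}$$

We also show that the level matters when $d<1/(8\alpha+2)$ and is immaterial when $d>1/(8\alpha+2)$.

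The earlier equivalence theorems for regression that we know of have either independent errors or a regular design. When both restrictions are removed, the information is governed by the inverse of a random covariance matrix, which in general has no explicit form and is badly conditioned. We handle it with a corrector, as in homogenization. The added white noise is analogous to the extra term that Cioranescu and Murat (1997) found for perforated domains.

Section 2 reviews earlier work and Section 3 states the results. Section 4 applies them to two standard noise models. A discussion follows, and the proofs occupy the last section.

## 2 Experiments and asymptotic equivalence

The parameter set is the Hölder class $\Lambda^\alpha(M)$. For $\alpha\le1$ it is defined by $|f(s)-f(t)|\le M|s-t|^\alpha$. For $\alpha>1$ we require $|f'|\le M$ and $f^{(j)}\in\Lambda^{\alpha-j}(M)$, where $j=\lceil\alpha\rceil-1$.

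The deficiency of one experiment with respect to another is the smallest total variation error, uniformly in $f$, with which a Markov kernel turns the first into the second. The Le Cam distance $\Delta\in[0,1]$ is the larger of the two deficiencies. For a loss with values in $[0,1]$, every risk function in one experiment can be matched in the other to within $\Delta$. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

### 2.1 Regular design with IID errors

Brown and Low (1996) showed that, for $\alpha>1/2$, regression at $t_i=i/n$ with independent $N(0,\tau^2)$ errors is asymptotically equivalent to

$$dY(t)=f(t)\,dt+\tau n^{-1/2}dW(t),\qquad t\in[0,1], \tag{2.1}$$

where $W$ is a Brownian motion. The equivalence fails at $\alpha=1/2$; see also Brown and Zhang (1998).

### 2.2 Uniform design with IID errors

For a uniform design, Cai and Brown (1999) obtained nearly optimal rates by treating the ordered data as equispaced. Brown, Cai, Low and Zhang (2002) proved equivalence with (2.1), and Reiß (2008) extended it to several dimensions. Both the noise level and the threshold $1/2$ are the same as for the regular design. Neither fact holds in general under correlation.

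### 2.3 Regular design with correlated errors

Carter (2009) constructed asymptotically sufficient statistics for errors that a wavelet transform decorrelates. Schmidt-Hieber (2014) proved equivalence with a fractional Brownian model for fractional Gaussian errors with Hurst index above $1/4$, on suitable Sobolev-type classes. Dette and Kroll (2022) treated increments of Gauss–Markov processes. In the last two papers the errors are increments of the process that drives the continuous model, and no additional white noise appears.

## 3 Asymptotic equivalence for random design with correlated errors

Write the covariance of $Z$ as $\gamma(x)=(2\pi)^{-1}\int e^{ix\omega}g(\omega)\,d\omega$. We assume throughout that $g$ is known and satisfies the following condition.

**(G)** The function $g$ is even. On $\mathbb R\setminus\{0\}$ it is positive and smooth, with $|\omega^jg^{(j)}(\omega)|\le C_jg(\omega)$ for all $j$. For some $d\in(-1/2,1/2)$ and $\nu>0$,

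$$g(\omega)\asymp|\omega|^{-2d}\quad(|\omega|\le1),\qquad g(\omega)\asymp|\omega|^{-2\nu-1}\quad(|\omega|\ge1).$$

If $d=0$, we also require $\omega^jg^{(j)}(\omega)=O(|\omega|^\kappa)$ at the origin, for $j=1,2$ and some $\kappa\in(0,1)$.

An example is $g(\omega)=|\omega|^{-2d}(\beta^2+\omega^2)^{d-\nu-1/2}$, which is the Matérn family when $d=0$. We consider three designs:

1. regular: $t_i=i/n$;
2. uniform: the $t_i$ are independent and uniform on $[0,1]$;
3. jittered: the $t_i$ are independent, and $t_i$ is uniform on $[(i-1)/n,i/n]$.

Let $\alpha_*$ be given by (1.2) for the uniform design, and let $\alpha_*=1/2$ for the other two. Denote the experiment (1.1) by $\mathcal E_n$. For $a>0$, let $\mathcal G_n(a)$ be the experiment of observing

$$dY(t)=\{f(t)+Z(nt)\}\,dt+(a/n)^{1/2}dW(t),\qquad t\in[0,1], \tag{3.1}$$

with $W$ independent of $Z$. For $X=\{nt_1,\dots,nt_n\}$ put

$$a_X=\min\Big\{\sum_{k\in\mathbb Z\setminus\{0\}}g\Big(\frac{2\pi k}n\Big)\Big|\sum_{j=1}^np_je^{-2\pi ikt_j}\Big|^2:\ p\in\mathbb R^n,\ \sum_jp_j=1\Big\}. \tag{3.2}$$

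This is $n$ times the error variance of the best quadrature rule, exact on constants, for a periodic version of the noise.

**Theorem 1.** *Assume* (G), *let the design be regular, uniform or jittered, and let $\alpha,M>0$.*

1. *$a_X$ converges in probability to a constant $a\in(0,\infty)$ that depends only on $g$ and the type of design.*
2. *If $\alpha>\alpha_*$, then $\Delta(\mathcal E_n,\mathcal G_n(a))=O(n^{-c})$ over $\Lambda^\alpha(M)$, for some $c>0$.*
3. *If $\alpha<\alpha_*$, then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n(b))>0$ for every $b>0$. This also holds at $\alpha=\alpha_*$, except possibly when the design is uniform and $\nu$ is an integer.*

We call $a$ the *aliasing level* of the design. No periodicity or boundary condition is imposed on $f$.

Formula (1.2) comes from clusters. The tightest cluster of $q+1$ uniform points has width about $\delta/n$, where $\delta=n^{-1/q}$. A difference of order $q$ across it reduces the noise to about $\delta^{\min(\nu,q)}$, while the signal can still oscillate by $(\delta/n)^\alpha=\delta^{(q+1)\alpha}$. Thus, when $\alpha<\min(\nu,q)/(q+1)$, a few observations can detect oscillations that (3.1) misses. Jittering allows no tight cluster of three points.

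The next theorem determines when the value of the level matters.

**Theorem 2.** *Assume* (G), *and let $\alpha>1/2$ and $0<a<b$. Over $\Lambda^\alpha(M)$,*

$$\Delta(\mathcal G_n(a),\mathcal G_n(b))\to\begin{cases}0,&d>1/(8\alpha+2),\\ 1,&d<1/(8\alpha+2).\end{cases}$$

**Corollary 1 (Comparison of designs).** *Assume* (G). *Take two of the three designs, and let $\alpha$ exceed both thresholds. The design with the smaller aliasing level has vanishing deficiency with respect to the other. If $d>1/(8\alpha+2)$, the two designs are asymptotically equivalent. If $d<1/(8\alpha+2)$, they are asymptotically equivalent if and only if their levels are equal.*

This is the decision-theoretic form of the question of Cai and Brown (1999) and Porto et al. (2016). Under sufficiently long memory, a random sample can be converted into an equispaced one, and back, with no asymptotic loss. Under short memory this requires equal levels.

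**Corollary 2 (Reduction to white noise).** *Assume* (G) *and $\alpha>\alpha_*$. Suppose that $g$ has a finite limit $g(0)\ge0$, with $g(\omega)-g(0)=O(|\omega|^{1/2})$. Then $\mathcal E_n$ is asymptotically equivalent to* (2.1), *and to regression on a regular design with independent $N(0,\tau^2)$ errors, where*

$$\tau^2=g(0)+a.$$

*Moreover $n^{-1}\mathbf 1^T\Sigma^{-1}\mathbf 1\to\tau^{-2}$ in probability, where $\Sigma=(\gamma(nt_i-nt_j))_{i,j}$.*

Under these conditions, results on estimation with bounded loss, tests and confidence sets for (2.1) transfer to (1.1) with their exact constants.

**Proposition 1.** *Under* (G), *the regular design has $a=\sum_{k\ne0}g(2\pi k)$, and both random designs have $a\le\gamma(0)$. If $\gamma(x)=e^{-\beta|x|}$, then*

$$\tau^{-2}=E\tanh(\beta S/2).$$

*Here $S=1$ for the regular design, $S$ has the triangular density on $[0,2]$ for the jittered design, and $S$ is standard exponential for the uniform design.*

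## 4 Application

Take the noise $\gamma(x)=e^{-\beta|x|}$ considered by Porto et al. (2016), for which $d=0$ and $\alpha_*=1/2$. By Proposition 1 and Jensen's inequality, the regular design has a strictly smaller level than either random design. So, however smooth the signal, neither random design is equivalent to the regular one. For $\beta=1$, the regular design has $\tau^2=\coth(1/2)\approx2.16$, and the uniform design has $\tau^2=1/(2\log2-1)\approx2.59$. The unweighted mean of the uniformly sampled errors has variance asymptotic to $3/n$, so equal weighting causes a further loss.

The order can be reversed. Adding to $g$ narrow smooth peaks of fixed area at $\pm2\pi$ makes the regular level arbitrarily large, while the random levels stay below $\gamma(0)$. This is a precise form of antialiasing.

For Matérn noise and the uniform design, the first values of (1.2) are as follows.

| $\nu$ | $(0,\frac32]$ | $[\frac32,2]$ | $[2,\frac83]$ | $[\frac83,3]$ | $[3,\frac{15}4]$ |
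|---|---|---|---|---|---|
| $\alpha_*$ | $1/2$ | $\nu/3$ | $2/3$ | $\nu/4$ | $3/4$ |

## 5 Summary and discussion

Under (G) and above the threshold $\alpha_*$, each of the three sampling schemes acts as an added white noise. Its level orders the designs for all bounded losses, and becomes irrelevant when $d>1/(8\alpha+2)$.

Two boundary cases are not settled here: $\alpha=\alpha_*$ for the uniform design with integer $\nu$, and $d=1/(8\alpha+2)$. The equivalence maps use $g$, so an unknown spectrum needs a separate treatment. Gaussianity is also essential to the proofs.

## 6 Proofs

Condition (G) is in force and $n$ is large. Put $x_i=nt_i$, $F(x)=f(x/n)$, $m=\nu+1/2$ and $d_+=\max(d,0)$.

*Constants.* We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$ and $X$. Fix a small $\varepsilon>0$ and put $N=n^\varepsilon$. We write $A\lessapprox B$ if $A\le CN^{C_0}B$, where $C$ may depend on $\varepsilon$ but $C_0$ does not.

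An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$. Call $X$ *balanced* if $X+n\mathbb Z$ has at least one point in every closed interval of length $N$, and at most $N$ points in every interval of length one. By binomial tail bounds, this event is overwhelming.

*Norms.* Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s$, on $\mathbb R$ or on $\mathbb T=\mathbb R/n\mathbb Z$. Distributions on $\mathbb T$ are identified with periodic ones, and their Fourier coefficients are $\hat z(\omega)=n^{-1}\int_{\mathbb T}e^{-i\omega x}z(dx)$ for $\omega\in(2\pi/n)\mathbb Z$. On $\mathbb R$ we omit the factor $n^{-1}$, and for a weight $q$ we put

$$[z]_q^2=\frac1{2\pi}\int q|\hat z|^2.$$

Let $q(D)$ be the Fourier multiplier with symbol $q$. Put $\Gamma=g(D)$, $J=(1-\partial^2)^{m/2}$ and $\nabla_su=u(\cdot-s)-u$.

Let $\mathcal M(X)$ be the space of signed measures on $X$, and put $\|h\|_X^2=h(X)^T\Sigma^{-1}h(X)$. The reproducing kernel Hilbert space of $Z$ has norm $[\cdot]_{1/g}$, and $\|h\|_X$ is the norm of the projection of $h$ on $\Gamma\mathcal M(X)$. Hence

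$$\|h\|_X\le[h]_{1/g},\qquad 0\le[\sigma]_g-\|\Gamma\sigma\|_X\le\inf_{\sigma^\circ\in\mathcal M(X)}[\sigma-\sigma^\circ]_g. \tag{6.1}$$

*Local estimates.* Take a partition of unity $\chi_i=\chi(\cdot-i)$ with $\chi\in C_c^\infty(-1,1)$, so that $\|z\|_s^2\asymp\sum_i\|\chi_iz\|_s^2$. Put $\|z\|_{s,\infty}=\sup_i\|\chi_iz\|_s$ and $\chi_*=\sum_{i=-1}^{n+1}\chi_i$. Fix an integer $k>m+1$.

Let $A=q(D)$, where $q$ is a smooth symbol of order $t$, meaning that $|q^{(j)}(\omega)|\le C_j(1+|\omega|)^{t-j}$. Its kernel is smooth and rapidly decreasing away from zero. Thus the block $\chi_iA\chi_j:H^s\to H^{s-t}$ has norm $O((1+|i-j|)^{-p})$ for every $p$. For $A=J^{\pm1}$ the norm is $O(e^{-|i-j|/2})$. On $\mathbb T$, distances are taken modulo $n$. Summing over blocks gives, for $|s|,|s-t|\le m$,

$$\|Az\|_{s-t,\infty}\lesssim\|z\|_{s,\infty},\quad \|uz\|_s\lesssim\|u\|_k\|z\|_{s,\infty},\quad \|A(uz)-uAz\|_{s-t}\lesssim\|u'\|_k\|z\|_{s,\infty}. \tag{6.2}$$

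For the last bound, replace $u$ by $u-u(i)$ in block $(i,j)$. Its $C^{k-1}$ norm there is $\lesssim\sum_{|l-i|\le|i-j|+2}\|\chi_lu'\|_k$, and Young's inequality applies.

*Frequency bands.* Choose a smooth even $\eta$, supported in $1/2\le|\omega|\le2$, with $\sum_{\lambda\in2^{\mathbb Z}}\eta(\omega/\lambda)=1$ for $\omega\ne0$. Put $\eta_\lambda=\eta(\cdot/\lambda)$ for dyadic $\lambda\le1$, and $\eta_\infty=\sum_{\lambda\ge2}\eta(\cdot/\lambda)$. Write $z_\lambda=\eta_\lambda(D)z$.

We need ten lemmas.

**Lemma 1.** *Let $X$ be balanced.*

1. *If $h\in H^m(\mathbb R)$, then $\|h\|_X\lessapprox\|h\|_m$.*
2. *If $\theta\in H^{-m}(\mathbb R)$ is supported in $[0,n]$, then $[\theta-\theta^\circ]_g\lessapprox\|\theta\|_{-m}$ for some $\theta^\circ\in\mathcal M(X)$.*
3. *On $\mathbb T$, if $u\in H^m$ vanishes on $X$ and $\sigma\in\mathcal M(X)$, then $\|u\|_m\lessapprox\|u'\|_{m-1}$ and $\|\sigma\|_{-m}\lessapprox\|\sigma'\|_{-m-1}$.*

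**Proof.** Each interval $(i,i+1)$ contains a gap of length at least $1/(N+1)$. Choose a smooth $\zeta_i^+$ supported in that gap, with integral one and $\|\zeta_i^+\|_m\lessapprox1$. Let $\zeta_i^-$ be a Dirac mass at a point of $X+n\mathbb Z$ within $N+1$ of $i$. When $0\le i\le n$, take this point in $X$.

Let $\theta\in H^{\pm m}$. The distribution $\chi_i\theta-\langle\theta,\chi_i\rangle\zeta_i^\pm$ has mass zero and is supported within $O(N)$ of $i$. Its primitive is supported there too, and has $H^{\pm m+1}$ norm $\lessapprox\|\chi_i\theta\|_{\pm m}$. These supports overlap $O(N)$ times. So, on $\mathbb R$ or $\mathbb T$,

$$\theta=\theta^\circ+\Theta',\qquad\theta^\circ=\sum_i\langle\theta,\chi_i\rangle\zeta_i^\pm,\qquad\|\Theta\|_{\pm m+1}\lessapprox\|\theta\|_{\pm m}.$$

With the plus sign, $\theta^\circ$ vanishes on $X$ and $[\Theta']_{1/g}\lesssim\|\Theta\|_{m+1}$, which proves part 1. With the minus sign, $[\Theta']_g\lesssim\|\Theta\|_{1-m}$, which proves part 2. Part 3 follows by duality, since $\langle u,\theta\rangle=-\langle u',\Theta\rangle$ with the minus sign and $\langle\sigma,\theta\rangle=-\langle\sigma',\Theta\rangle$ with the plus sign. □

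We now define the corrector. Let $p$ be the unique minimizer in (3.2), and on $\mathbb T$ put

$$w=n\sum_jp_j\delta_{x_j},\qquad\varphi(x)=\sum_{\omega\ne0}g(\omega)\hat w(\omega)e^{i\omega x}.$$

Then $w$ has mean one and $\varphi$ has mean zero. The Lagrange condition says that $\varphi$ is constant on $X$. Integration against $w$ identifies the constant:

$$\varphi=a_X\quad\text{on }X. \tag{6.3}$$

Let $P$ be the orthogonal projection of $L^2(\mathbb T)$ on $J^{-1}\mathcal M(X)$. Its kernel is $J\{u\in H^m:u|_X=0\}$. Put $G=(1+\omega^2)^mg$, and let $B$ be the multiplier with symbol $B(\omega)=G/(1+G)$, extended continuously to zero. Define

$$T=BP+(I-B)(I-P),\qquad c_X=B(0)+(1-B(0))a_X,\qquad z=\frac{J^{-1}w+J(a_X-\varphi)}{c_X}.$$

By (6.3), the two summands of $z$ are $Pz$ and $(I-P)z$. A comparison of Fourier coefficients gives $Tz=1$.

**Lemma 2.** *If $X$ is balanced, then $1\lessapprox a_X\lessapprox1$, $\|T^{-1}\|\lessapprox1$ on $L^2(\mathbb T)$, and*

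$$\|z\|_{0,\infty}+\|w\|_{-m,\infty}+\|\varphi\|_{m,\infty}\lessapprox1.$$

**Proof.** Lemma 1(3) and (G) give

$$n\le\|w\|_{-m}^2\lessapprox\|w'\|_{-m-1}^2\lesssim na_X,\qquad na_X^2\le\|a_X-\varphi\|_m^2\lessapprox\|\varphi'\|_{m-1}^2\lesssim na_X.$$

This bounds $a_X$, and hence $c_X$, on both sides. For real $y$, put $p=Py$ and $q=y-p$. Since $p\perp q$,

$$\langle Ty,y\rangle=\langle Bp,p\rangle+\langle(I-B)q,q\rangle.$$

Both $B(\omega)$ and $1-B(\omega)$ are $\gtrsim\omega^2/(1+\omega^2)$. By Lemma 1(3), $\|y\|_0^2\lessapprox\langle Ty,y\rangle$, and so $\|T^{-1}\|\lessapprox1$.

Next we localize $P$ by the method of Combes and Thomas (1973). Let $\theta$ be a smooth real function on $\mathbb T$ whose first $k$ derivatives are bounded by a small constant $\delta$. In block $(i,j)$ of $e^\theta J^{\mp1}e^{-\theta}-J^{\mp1}$ we may replace $\theta$ by $\theta-\theta(i)$. That block therefore has norm $O(\delta e^{-|i-j|/4})$ from $L^2$ to $H^{\pm m}$. It follows that $J^{\pm1}e^\theta J^{\mp1}e^{-\theta}=I+O(\delta)$ on $L^2$. For a fixed small $\delta$, and any $p=J^{-1}\sigma$ and $q=Ju$ in $L^2$, we obtain

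$$|\langle e^\theta\sigma,e^\theta u\rangle-\langle e^\theta p,e^\theta q\rangle|\le\tfrac12\|e^\theta p\|_0\|e^\theta q\|_0. \tag{6.4}$$

If $p=Py$ and $q=y-p$, the first pairing vanishes, whence $\|e^\theta Py\|_0\le2\|e^\theta y\|_0$. Let $1_i$ be the indicator of $[i,i+1)$. Taking for $\theta$ a small multiple of a smoothed distance function gives $\|1_iP1_j\|\lesssim e^{-c|i-j|}$.

Put $\kappa=2|d|$ if $d\ne0$. By (G), the kernel of $(B-B(0))\eta_\lambda$ is $O(\lambda^{1+\kappa}(1+\lambda|x|)^{-2})$ for $\lambda\le1$. The rest of $B$ is a smooth symbol of order zero. Consequently

$$\|1_iT1_j\|\lesssim(1+|i-j|)^{-1-\kappa}.$$

We finish with an argument in the manner of Sjöstrand (1995). Let $V$ be the largest $L^2$ norm of $z$ over $L$ consecutive cells. Choose $\psi$ constant on each cell, equal to one on a maximizing interval, supported on $3L$ cells, and with jumps at most $1/L$. Summing along block diagonals gives

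$$\|T(\psi z)-\psi Tz\|_0\lesssim V\sum_{j\ge1}j^{-1-\kappa}\min(j/L,1)\lesssim VL^{-\kappa}.$$

Since $Tz=1$, we get $V\le C\|T^{-1}\|(L^{1/2}+VL^{-\kappa})$. A suitable $L\lessapprox1$ absorbs the last term, so $\|z\|_{0,\infty}\lessapprox1$. The decay of $P$ and (6.2) give the bounds for $w$ and $\varphi$. □

**Lemma 3.** *There are deterministic numbers $\bar a_n$ such that, with overwhelming probability, $|a_X-\bar a_n|\lessapprox n^{-1/2}$ and*

$$\sup|w_\lambda|+\sup|\varphi_\lambda|\lessapprox\lambda^{1/2}\quad\text{for all dyadic }\lambda\le1.$$

**Proof.** We combine a sensitivity bound with concentration, as is usual in quantitative homogenization (Gloria and Otto, 2011). Let $\xi$ be a function of independent variables, and let $\xi^{(j)}$ be its value when the $j$th variable is replaced by an independent copy. The moment form of the Efron–Stein inequality (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2) gives, for $p\ge2$,

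$$E|\xi-E\xi|^p\le C_pE\Big(\sum_j(\xi-\xi^{(j)})^2\Big)^{p/2}. \tag{6.5}$$

Deleting $x_j$ changes $P$ by the projection on a unit vector $v_j$. We have $v_j=J^{-1}\sigma=Ju$, where $\sigma\in\mathcal M(X)$ and $u$ vanishes on $X\setminus\{x_j\}$. If $\theta(x_j)=0$, then $\langle e^\theta\sigma,e^\theta u\rangle=1$, so (6.4) gives $\|e^\theta v_j\|_0^2\le2$. Thus $\|1_iv_j\|_0\lesssim e^{-c|i-x_j|}$.

Use a prime for the quantities obtained by resampling $x_j$. Then

$$P-P'=v_j\otimes v_j-v_j'\otimes v_j',\qquad z-z'=-T^{-1}(2B-I)(P-P')z'.$$

Fix $h\in L^2(\mathbb T)$, and let $\xi$ be $\langle h,Pz\rangle$ or $\langle h,(I-P)z\rangle$. Then $\xi-\xi^{(j)}=\langle\tilde h,(P-P')z'\rangle$, where $\tilde h$ does not depend on $j$ and $\|\tilde h\|_0\le(1+\|T^{-1}\|)\|h\|_0$.

With overwhelming probability, $X$, its independent copy and all $n$ resampled designs are balanced. On that event, Lemma 2 and the decay of $v_j$ and $v_j'$ give

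$$\sum_j(\xi-\xi^{(j)})^2\lessapprox\sum_j\big(\langle\tilde h,v_j\rangle^2+\langle\tilde h,v_j'\rangle^2\big)\lessapprox\|h\|_0^2.$$

Lemma 1 and the first paragraph of the proof of Lemma 2 apply to every design if $N$ is replaced by $n$. So $|\xi|\le n^C\|h\|_0$ always, and the exceptional event is negligible in (6.5). Markov's inequality gives $|\xi-E\xi|\lessapprox\|h\|_0$ with overwhelming probability.

For $h=1$ the two values of $\xi$ are $n/c_X$ and $na_X/c_X$. Taking their ratio proves the first claim.

The law of $X$ is invariant under rotation of $\mathbb T$ by one. Hence $E\xi=0$ whenever the spectrum of $h$ lies in $0<|\omega|<2\pi$. The values $w_\lambda(x)/c_X$ and $-\varphi_\lambda(x)/c_X$ correspond to $h=J^{\pm1}\eta_\lambda(D)\delta_x$, for which $\|h\|_0^2\lesssim\lambda$. Only $O(\log n)$ bands are nonzero. By Bernstein's inequality it suffices to control them on a grid of small fixed mesh, so a union bound completes the proof. □

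Call $X$ *typical* if it is balanced and satisfies the bounds of Lemma 3. An *atom* of scale $\ell\in[1,n]$ is a smooth function $u$, supported in $[0,n]$, with $\|u^{(j)}\|_0\le C_j\ell^{1/2-j}$ for all $j\ge0$. The next lemma shows that the relation between $w-1$ and $\varphi$ almost survives multiplication by atoms.

**Lemma 4.** *Let $X$ be typical and let $u$ be a sum of $O(\log n)$ atoms. There is a distribution $\sigma$ supported in $[0,n]$ such that*

$$\|\sigma-u(w-1)\|_{-m}+\|\chi_*(\Gamma\sigma-u\varphi)\|_m\lessapprox1. \tag{6.6}$$

*Moreover,*

$$|\langle w-1,u^2\rangle|+|\langle\varphi,u^2\rangle|\lessapprox1+\|u\|_0. \tag{6.7}$$

**Proof.** It suffices to prove (6.6) for one atom. If $\ell\le N$, take $\sigma=0$ and use (6.2) and Lemma 2. Otherwise take $\sigma=u\sum_{\lambda>N/\ell}w_\lambda$, including $\lambda=\infty$. By Lemma 3 and Bernstein's inequality, each omitted band has $\|uw_\lambda\|_0+\|u\varphi_\lambda\|_m\lessapprox(\ell\lambda)^{1/2}\lessapprox1$.

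For a retained $\lambda\le1$, let $\tilde\eta_\lambda$ be a rescaled smooth cutoff that equals one on $\lambda/4\le|\omega|\le4\lambda$ and is supported in $\lambda/8\le|\omega|\le8\lambda$. Let $\tilde\eta_\infty$ vanish near zero and equal one on $|\omega|\ge1/2$. With $g_\lambda=g\tilde\eta_\lambda$,

$$\Gamma(uw_\lambda)-u\varphi_\lambda=\{g_\lambda(D)(uw_\lambda)-ug_\lambda(D)w_\lambda\}+\Gamma r_\lambda,\qquad r_\lambda=(1-\tilde\eta_\lambda)(D)(uw_\lambda).$$

For $\lambda=\infty$, the term in braces has $H^m$ norm $\lessapprox1$ by (6.2). For $\lambda\le1$, the kernel $K$ of $g_\lambda(D)$ satisfies $\int|xK(x)|\,dx\lesssim g(\lambda)/\lambda$. Also $g(\lambda)\sup|w_\lambda|\lesssim\sup|\varphi_\lambda|$, because $w_\lambda=(\tilde\eta_\lambda/g)(D)\varphi_\lambda$. The term in braces therefore has $H^m$ norm

$$\lesssim\lambda^{-1}\|u'\|_k\sup|\varphi_\lambda|\lessapprox(\lambda\ell)^{-1/2}\le1.$$

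If $\tilde\eta_\lambda(\xi)\ne1$ and $\eta_\lambda(\omega)\ne0$, then $|\xi-\omega|\ge|\omega|/2\ge N/(4\ell)$. We have $|\hat u(\xi-\omega)|\le C_pn(\ell|\xi-\omega|)^{-p}$ and $|\hat w(\omega)|\lessapprox(1+|\omega|)^m$. Summation over $\omega$ gives $\sup|\hat r_\lambda|\lessapprox C_pn^2N^{-p}$ for all large $p$. Since $g$ is integrable, a large $p$ gives $[r_\lambda]_g\lesssim1/n$. Splitting frequencies at $|\omega|=1$ shows that $\|h\|_{m,\infty}\lesssim[h]_{1/g}$. Hence $\|\chi_*\Gamma r_\lambda\|_m\lesssim n^{1/2}[r_\lambda]_g\lesssim1$. Summing the $O(\log n)$ bands proves (6.6).

For (6.7), the atom bounds give $\|u'\|_k\lessapprox1$ and $\|\nabla_su\|_0\lessapprox|s|^{1/2}$. So $\|\nabla_s(u^2)\|_{L^1}\lessapprox|s|^{1/2}\|u\|_0$. For $\lambda\le1$ the kernel of $\tilde\eta_\lambda(D)$ has integral zero, and thus

$$\|\tilde\eta_\lambda(D)u^2\|_{L^1}\lessapprox\lambda^{-1/2}\|u\|_0.$$

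Lemma 3 now bounds the contribution of each such band. If $W_\infty$ is the mean-zero primitive of $w_\infty$, then (6.2) gives $|\langle w_\infty,u^2\rangle|=2|\langle uW_\infty,u'\rangle|\lessapprox1+\|u\|_0$. The same argument applies to $\varphi_\infty$. □

**Lemma 5.** *There is $a\in(0,\infty)$ such that $|a_X-a|\lessapprox n^{-1/2}$ for typical $X$.*

**Proof.** Let $n\le n'\le2n$. Couple designs $X$ and $X'$ of these sizes so that, with overwhelming probability, both are typical and they differ at $\lessapprox n^{1/2}$ points of $[0,n]$. Regular and jittered designs can be made to agree there. For uniform designs, use initial segments of one uniform sequence, noting that $\#(X'\cap[0,n])$ is binomial with mean $n$.

Let $u=\psi(\cdot/n)$ for a fixed nonzero $\psi\in C_c^\infty(0,1)$. This is an atom for both designs. Let $\sigma,\sigma'$ be given by Lemma 4, and let $\varphi'$ denote the corrector function of $X'$. Up to errors $\lessapprox n^{1/2}$, (6.6) and (6.7) give

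$$\langle\sigma,\Gamma\sigma'\rangle\approx\langle u(w-1),u\varphi'\rangle\approx a_{X'}\|u\|_0^2+\sum_i\langle\chi_iu^2w,\varphi'-a_{X'}\rangle.$$

By (6.3), a term of the last sum vanishes unless $i$ is within one of $X\setminus X'$. By Lemma 2 each term is $\lessapprox1$, so the sum is $\lessapprox n^{1/2}$.

The left side is symmetric in the two designs, and $\|u\|_0^2\asymp n$. Hence $|a_X-a_{X'}|\lessapprox n^{-1/2}$, and so $|\bar a_n-\bar a_{n'}|\lessapprox n^{-1/2}$. Dyadic summation shows that $\bar a_n$ converges at this rate to a finite limit $a$. For small $\varepsilon$, the bound $1\lessapprox a_X$ excludes $a=0$. □

Regard $L^2[0,n]$ as a subspace of $L^2(\mathbb R)$. Let $[\cdot]_*$ be the norm with weight $(|\omega|\wedge1)(a+g)$. For $\mu\in L^2[0,n]$,

$$[\mu]_*\le[\mu]_{a+g}\lesssim n^{d_+}\|\mu\|_0,\qquad\|\nabla_s\mu\|_0^2\lesssim(1+|s|)[\mu]_*^2,\qquad\|\mu\|_0^2\lesssim n[\mu]_*^2. \tag{6.8}$$

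The first chain uses $|\hat\mu|^2\le n\|\mu\|_0^2$ on $|\omega|\le1/n$. The second bound follows from Plancherel's identity, and the third is its case $s=n$.

Fix $\rho\in C_c^\infty(-1,1)$ with integral one. Put $\rho_\ell=\ell^{-1}\rho(\cdot/\ell)$ and $S_\ell\mu=\rho_\ell*(\mu1_{[\ell,n-\ell]})$.

**Lemma 6.** *Let $X$ be typical, $\mu\in L^2[0,n]$ and $u=S_1\mu$. Then*

$$[\mu-u]_{a+g}+\|u'\|_m\lesssim[\mu]_*,\qquad\big|\,\|(a+\Gamma)u\|_X-[\mu]_{a+g}\big|\lessapprox[\mu]_*.$$

**Proof.** Assume $[\mu]_*=1$. The part of $\mu$ within $\ell$ of the endpoints has $L^2$ norm at most $\|\nabla_\ell\mu\|_0+\|\nabla_{-\ell}\mu\|_0\lesssim\ell^{1/2}$. Together with (6.8), this gives

$$\|\mu-S_\ell\mu\|_0\lesssim\ell^{1/2},\qquad\|(S_\ell\mu)^{(j)}\|_0\le C_j\ell^{1/2-j}\quad(j\ge1).$$

Since $S_\ell\mu=0$ for $\ell\ge n/2$, the function $u$ is the sum of the $O(\log n)$ atoms $S_\ell\mu-S_{2\ell}\mu$ with $\ell$ dyadic.

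By Plancherel's identity, $[\mu-\rho*\mu]_{a+g}\lesssim1$. The function $\rho*\mu-u$ has bounded $L^1$ and $L^2$ norms, and so has bounded $[\cdot]_{a+g}$ norm. This proves the first claim. Lemma 5 and (6.8) also give

$$|a_X-a|\,\|u\|_k\lessapprox1. \tag{6.9}$$

Take $\sigma$ from Lemma 4. Since $uw\in\mathcal M(X)$, Lemma 1(2) shows that $u+\sigma$ lies within $[\cdot]_g$-distance $\lessapprox1$ of $\mathcal M(X)$. By (6.3), (6.6), (6.9) and Lemma 1(1), $\|\Gamma\sigma-au\|_X\lessapprox1$. Thus (6.1) yields

$$\big|\,\|(a+\Gamma)u\|_X-[u+\sigma]_g\big|\lessapprox1.$$

Finally, up to errors $\lessapprox1+\|u\|_0$,

$$[u+\sigma]_g^2-[u]_g^2=\langle2u+\sigma,\Gamma\sigma\rangle\approx\langle u(w+1),u\varphi\rangle=a_X\langle w,u^2\rangle+\langle\varphi,u^2\rangle\approx a\|u\|_0^2.$$

Here we used (6.6), then (6.3), and then (6.7) with (6.9). It follows that $\big|[u+\sigma]_g^2-[\mu]_{a+g}^2\big|\lessapprox[\mu]_{a+g}$. Dividing by the sum of the two norms proves the second claim. □

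For $a>0$, let $\mathcal A_a$ be the compression of $a+\Gamma$ to $L^2[0,n]$, and put $\mu_F=\mathcal A_a^{-1}F$. The next lemma holds for any fixed $a>0$. The norm of $C^\alpha$ is the sum of the supremum norm and the Hölder seminorm.

**Lemma 7.** *Suppose that $\|F\|_{L^2[0,n]}+\ell\|F'\|_{L^2[0,n]}\le A$, where $1\le\ell\le n$. Then, for $0<p\le1$,*

$$\int(|\omega|\wedge1)^p(a+g)|\hat\mu_F|^2\lesssim A\|\mu_F\|_0\,\ell^{-p}\log n. \tag{6.10}$$

*Consequently $[\mu_F]_*\lessapprox\|f\|_{C^{1/2}}$ for $F=f(\cdot/n)$.*

**Proof.** We use a variational difference quotient, following an idea of Savaré (1998). Write $\mu=\mu_F$, so that $[\mu]_{a+g}^2=\langle F,\mu\rangle\le A\|\mu\|_0$. For $0<s\le n/2$ put

$$c=1-s/n,\qquad\mu_0=c^{-1}\mu(\cdot/c),\qquad\mu_1=\mu_0(\cdot-s).$$

Both functions are supported in $[0,n]$. Since $|\omega g'|\lesssim g$, we have $[\mu_j]_{a+g}^2=(1+O(s/n))[\mu]_{a+g}^2$. Moreover,

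$$|\langle F,\mu_j-\mu\rangle|=\Big|\int_0^n\{F(cx+js)-F(x)\}\mu(x)\,dx\Big|\lesssim\frac s\ell A\|\mu\|_0.$$

The equation for $\mu$ now gives

$$[\mu_j-\mu]_{a+g}^2=[\mu_j]_{a+g}^2-[\mu]_{a+g}^2-2\langle F,\mu_j-\mu\rangle\lesssim\frac s\ell A\|\mu\|_0.$$

The function $\mu_1-\mu_0$ is a dilate of $\nabla_{s/c}\mu$. Hence $[\nabla_s\mu]_{a+g}^2\lesssim(s/\ell)A\|\mu\|_0$ for $0<s\le n$. Averaging over $s\le1/\lambda$ when $\lambda\ge1/\ell$, we obtain

$$\int_{|\omega|\ge\lambda}(a+g)|\hat\mu|^2\lesssim A\|\mu\|_0\min\{1,(\lambda\ell)^{-1}\}.$$

Integration against $p\lambda^{p-1}d\lambda$ on $(0,1)$ proves (6.10).

Now let $\|f\|_{C^{1/2}}\le1$, and extend $F$ by constants. Write $F$ as the sum of $F-\rho*F$, the dyadic differences $(\rho_\ell-\rho_{2\ell})*F$, and a last term $\rho_\ell*F$ with $\ell\asymp n$. The first term has bounded $L^2[0,n]$ norm, so it contributes $O(1)$ to $[\mu_F]_*$. Each other term satisfies the hypothesis with $A\lesssim\ell^{1/2}$. Apply (6.10) to it with $p=1$, using $\|\mu\|_0\le A/a$. □

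The next lemma is the source of the threshold (1.2).

**Lemma 8.** *With probability $1-O(n^{-\varepsilon/2})$, we have $\|R\|_X\lessapprox1$ for every function $R$ that satisfies*

$$|R(x)|\le n^{-\alpha_*},\qquad|R(x)-R(y)|\le n^{-\alpha_*}|x-y|^{\alpha_*}.$$

**Proof.** By Lemma 1(1), it suffices to find an interpolant with $H^m$ norm $\lessapprox1$. For this purpose we may replace $\nu$ by $\max(\nu,1/2)$, which leaves $\alpha_*$ unchanged. So assume $m\ge1$, put $r=\lceil\nu\rceil$, and order the $x_i$.

*One gap.* Let $c_l$ be the midpoint of $(x_l,x_{l+1})$. List the design points as $\xi_0,\xi_1,\dots$ by increasing distance $D_0=D_1\le D_2\le\cdots$ from $c_l$, and put $\delta_j=D_j\wedge1$. Let $H_l=1_{(c_l,\infty)}$. For $j\ge1$, the divided difference of $H_l$ at $\xi_0,\dots,\xi_j$ is the sum of the residues of $\prod_{i\le j}(\zeta-\xi_i)^{-1}$ in the half-plane $\operatorname{Re}\zeta>c_l$. Its modulus is therefore at most

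$$\frac1{2\pi}\int\frac{dy}{(y^2+D_1^2)D_2\cdots D_j}\le\frac1{D_1\cdots D_j}.$$

The window $(c_l-\delta_r,c_l+\delta_r)$ contains at most $r$ design points. Let $Q_l$ be the polynomial of least degree that interpolates $H_l$ at them, with $Q_l=0$ if there are none. Take $\psi\in C_c^\infty(-1,1)$ equal to one near zero, and set

$$h_l=H_l+\psi\big((\cdot-c_l)/\delta_r\big)(Q_l-H_l).$$

This function is smooth, and it equals $H_l$ on $X$ and outside the window. Newton's interpolation formula gives

$$|h_l^{(j)}|\le C_j\,\delta_r^{-j}\prod_{i=1}^{r-1}\frac{\delta_r}{\delta_i}\qquad(j\ge0). \tag{6.11}$$

*Summing the gaps.* Put $b_l=R(x_{l+1})-R(x_l)$, so that $|b_l|\lesssim(\delta_1/n)^{\alpha_*}$. The function $h=R(x_1)+\sum_lb_lh_l$ interpolates $R$, and

$$\|\chi_*h\|_m\lesssim\|h\|_{L^2[-3,n+3]}+\|h'\|_{m-1}.$$

The step function $R(x_1)+\sum_lb_lH_l$ has $L^2[-3,n+3]$ norm $O(1)$. If windows $l$ and $l'$ meet, they cover all design points between their centers, so $|l-l'|\le2r$. Thus the windows have bounded overlap.

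Round each $\delta_j$ up to a power of two, and call the resulting vector $(\delta_1,\dots,\delta_r)$ the type of the gap. Consider a type that occurs $K$ times. By (6.11), bounded overlap and interpolation between integer Sobolev orders, the sums over that type satisfy

$$\Big\|\sum b_l(h_l-H_l)\Big\|_0^2+\Big\|\sum b_lh_l'\Big\|_{m-1}^2\lesssim K\Big(\frac{\delta_1}n\Big)^{2\alpha_*}\prod_{j=1}^r\delta_j^{-2\theta_j}, \tag{6.12}$$

where $\theta_j=\min(1,\nu-j+1)$. Except with probability $O(1/n)$, all gaps exceed $n^{-2}$, which leaves $O(\log^rn)$ types. It remains to show that (6.12) is $\lessapprox1$ for each of them.

*Uniform design.* Suppose that exactly $q\ge1$ coordinates of the type are less than one. Each of its gaps determines a different tuple $(\xi_0,\dots,\xi_q)$ with $|\xi_j-\xi_0|\le2\delta_j$. Counting such tuples gives $EK\lesssim n\prod_j\delta_j$, and this is trivial for $q=0$. By Markov's inequality, with the stated probability all types have $K\le Nn\prod_j\delta_j$.

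For a type that occurs we can therefore write $\delta_j=(Nn)^{-s_j}$, where $s_1\ge\dots\ge s_r\ge0$ and $\sum_js_j\le1$. Then (6.12) is $\lessapprox(Nn)^{e(s)}$, with

$$e(s)=1-2\alpha_*-2\alpha_*s_1+\sum_j(2\theta_j-1)s_j.$$

This function is affine on a simplex whose vertices are $0$ and the vectors $(1/q,\dots,1/q,0,\dots,0)$, $1\le q\le r$. Its values there are

$$1-2\alpha_*\qquad\text{and}\qquad\frac2q\{\min(\nu,q)-(q+1)\alpha_*\}.$$

All are nonpositive by (1.2).

*Regular or jittered design.* Here $\delta_j\ge1/2$ for $j\ge2$, and $EK\lesssim n\delta_1^2$. Markov's inequality shows that (6.12) is $\lessapprox\delta_1^{3-2\theta_1}\le1$. □

The last two lemmas adapt the triangular whitening and the separate treatment of low frequencies used by Reiß (2008), which build on Brown et al. (2002).

**Lemma 9.** *Let $V$ be a separable Hilbert space with norm $|\cdot|$, and let $|\cdot|_*$ be a Hilbertian norm with $n^{-1}|x|\lesssim|x|_*\lesssim|x|$. Let $A:V\to\mathbb R^n$ be linear, with $\big||Ax|-|x|\big|\le L|x|_*$. Then there is a linear isometry $U:V\to\mathbb R^n\oplus\ell^2$ such that*

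$$|Ax-Ux|\lesssim L(\log n)^{1/2}|x|_*.$$

**Proof.** Let $R$ be the positive operator with $|Rx|=L|x|_*$, and let $V_j$ be its spectral subspace for $[0,12^j]$. For $j\le-1$ we construct an isometry $U:V_j\to\mathbb R^n$ with $\|(A-U)|_{V_j}\|\le12^{j+1}$. The induction starts where $V_j=\{0\}$.

Suppose that $U$ is defined on $V_{j-1}$. Put $\delta=12^j$ and $V'=V_j\ominus V_{j-1}$. The map equal to $U$ on $V_{j-1}$ and to $A$ on $V'$ is within $\delta$ of $A$. It changes lengths of unit vectors by at most $2\delta$, and their inner products by at most $5\delta$. So the component of $A|_{V'}$ in $UV_{j-1}$ has norm at most $5\delta$.

The remaining component changes lengths of unit vectors by at most $6\delta\le1/2$. It is therefore within $6\delta$ of the isometry in its polar decomposition. Take that isometry as $U|_{V'}$. The error on $V_j$ is at most $\delta+5\delta+6\delta=12^{j+1}$.

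Map $V_{-1}^\perp$ isometrically into $\ell^2$. On this subspace, and on each of the $O(\log n)$ nonzero layers $V_j\ominus V_{j-1}$, we have $|Ax-Ux|\le144|Rx|$. The Cauchy–Schwarz inequality finishes the proof. □

A *Gaussian shift with mean $\Phi f$* is the observation of $\Phi f$ in standard white noise on a separable Hilbert space. An isometric embedding of that space gives an equivalent experiment.

**Lemma 10.** *Let $\Delta$ be the distance over $\Lambda^\alpha(M)$ between Gaussian shifts with means $\Phi f$ and $\Psi f$ in the same space.*

1. *For every finite-rank operator $Q$, we have $\Delta\lesssim\|Q\|_{\mathrm{HS}}+\sup_f|\Psi f-(I+Q)\Phi f|$.*
2. *Let $\Phi,\Psi$ be linear, with $|\Psi f-\Phi f|\lessapprox\|f\|_{C^{\alpha_*}}$ and $|\Phi f|\gtrsim n^{c_0}\|f\|_{L^2}$ for some $c_0>0$. If $\alpha>\alpha_*$ and $\varepsilon$ is small, then $\Delta=O(n^{-c})$ for some $c>0$.*

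**Proof.** For part 1 we may assume $\|Q\|_{\mathrm{HS}}\le1/2$. Apply the invertible map $I+Q$ to the first observation. The result has mean $(I+Q)\Phi f$, and its covariance is within $O(\|Q\|_{\mathrm{HS}})$ of $I$ in Hilbert–Schmidt norm. The Gaussian Kullback–Leibler formula and Pinsker's inequality give the bound.

For part 2, divide $[0,1]$ into $K$ equal cells. Let $\Pi f$ interpolate the cell averages linearly between the midpoints, and be constant on the two end half-cells. Then

$$\|\Pi f\|_{C^{\alpha_*}}\lesssim K^{3/2}\|f\|_{L^2},\qquad\sup_{f\in\Lambda^\alpha(M)}\|f-\Pi f\|_{C^{\alpha_*}}\lesssim K^{\alpha_*-(\alpha\wedge1)}.$$

Define $Q\Phi f=(\Psi-\Phi)\Pi f$. Extend $Q$ by continuity, and by zero on the orthogonal complement of the range of $\Phi$. Its rank is at most $K$, so $\|Q\|_{\mathrm{HS}}\lessapprox K^2n^{-c_0}$. Also

$$\Psi f-(I+Q)\Phi f=(\Psi-\Phi)(f-\Pi f).$$

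Since $\alpha_*<\alpha\wedge1$, the choice $K\asymp n^{c_0/3}$ proves the claim. □

### 6.1 Proof of Theorem 1, parts 1 and 2

Part 1 follows from Lemmas 3 and 5. For part 2, adjoin an independent design to $\mathcal G_n(a)$, which gives an equivalent experiment. All our constructions are measurable in $X$, and the law of $X$ does not depend on $f$. So it suffices to bound the conditional distance uniformly over typical designs that satisfy the conclusion of Lemma 8. The other designs contribute $O(n^{-\varepsilon/2})$.

Let $V$ be $L^2[0,n]$ with the norm $[\cdot]_{a+g}$. In (3.1), the variable $n\int\mu(nt)\,dY(t)$ has variance $[\mu]_{a+g}^2$ and mean $\langle\mu,F\rangle=\langle\mu,\mu_F\rangle_V$. Thus $\mathcal G_n(a)$ is the Gaussian shift on $V$ with mean $\mu_F$. Given $X$, the experiment $\mathcal E_n$ is the Gaussian shift on $(\mathbb R^n,\|\cdot\|_X)$ with mean $\Psi f=F|_X$.

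By Lemma 6 and (6.8), Lemma 9 applies to $A\mu=((a+\Gamma)S_1\mu)|_X$. Let $U$ be the resulting isometry, and put $\Phi f=U\mu_F$. By Lemma 7,

$$|A\mu_F-\Phi f|\lessapprox\|f\|_{C^{1/2}}.$$

By (6.8), $|\Phi f|^2=\langle F,\mathcal A_a^{-1}F\rangle\gtrsim n^{1-2d_+}\|f\|_{L^2}^2$. In view of Lemma 10(2), it remains to prove that

$$\|F-(a+\Gamma)S_1\mu_F\|_X\lessapprox1\qquad\text{when }\|f\|_{C^{\alpha_*}}\le1. \tag{6.13}$$

Put $\mu=\mu_F$, $u=S_1\mu$ and $h=\Gamma\mu+au$. Extend $F$ by constants and put $v=F-h$. By Lemmas 6 and 7, $\|\Gamma(\mu-u)\|_X\le[\mu-u]_g\lessapprox1$. So it suffices to bound $\|v\|_X$.

On $[0,n]$ we have $v=a(\mu-u)$, whence $\|v\|_{L^2[0,n]}\lessapprox1$. The function $(|\omega|\wedge1)(1+\omega^2)^mg$ is bounded. With Lemma 6 this gives

$$\|\nabla_sh\|_m\lesssim[\mu]_*\lessapprox1\qquad(|s|\le1).$$

Also $\|\nabla_sF\|_0\lesssim1$ for these $s$. Translating by $\pm1$, we conclude that $\|v\|_{L^2[-1,n+1]}\lessapprox1$. On $[0,n]$,

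$$v=\rho*(v1_{[-1,n+1]})-(h-\rho*h)+(F-\rho*F).$$

The first two terms have $H^m$ norm $\lessapprox1$, so Lemma 1(1) applies to them. Lemma 8 applies to a fixed multiple of the third. This proves (6.13). □

### 6.2 Proof of Theorem 1, part 3

*Uniform design with $\nu\ge1$.* Choose $q$ such that $\alpha_*=\min(\nu,q)/(q+1)$, and put $\delta=n^{-1/q}$. Let $L_n=\log n$ if $\nu=q$, and $L_n=1$ otherwise. Set

$$F(x)=A\cos(x/\delta),\qquad A=cL_n^{1/2}\delta^{\min(\nu,q)}=cL_n^{1/2}(\delta/n)^{\alpha_*}.$$

For small $c$ and large $n$, we have $f\in\Lambda^\alpha(M)$ in all the cases claimed. Since $nA^2\to0$, the laws under $f$ and under $0$ in $\mathcal G_n(b)$ have total variation distance tending to zero.

Divide $[0,n]$ into blocks of length $2\pi(q+1)\delta$. Call a block with left endpoint $x$ *full* if each of the intervals $x+\delta[j\pi,j\pi+1/2]$, $0\le j\le q$, contains a design point. A given block is full with probability $\asymp\delta^{q+1}$, and two given blocks are both full with probability $\lesssim\delta^{2q+2}$. There are $\asymp\delta^{-q-1}$ blocks. By the second moment method, a full block exists with probability bounded away from zero.

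In such a block, choose one point from each interval. Let $\sigma\in\mathcal M(X)$ be $\delta^q$ times the divided difference at these points. Its coefficients have size $\asymp1$ and alternate in sign, so $|\langle\sigma,F\rangle|\gtrsim A$. Also $|\hat\sigma(\omega)|\lesssim\min(1,|\delta\omega|^q)$, and hence

$$\operatorname{Var}(\langle\sigma,Z\rangle\mid X)=[\sigma]_g^2\lesssim L_n\delta^{2\min(\nu,q)}\lesssim A^2.$$

The two laws in $\mathcal E_n$ therefore remain a positive distance apart, which proves the claim in this case.

*The remaining cases.* Now $\alpha_*=1/2$, and by inclusion of the classes it suffices to treat $\alpha=1/2$. We use a sign-guessing problem in the spirit of Brown and Zhang (1998).

Fix a small $\delta$ with $1/\delta$ an integer, and put $K=n/\delta$. Take a nonzero $\psi\in C_c^\infty(0,1)$ with integral zero, and let $\psi_j=\psi(\cdot/\delta-j)$. For independent uniform signs $s_0,\dots,s_{K-1}$ put

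$$F=\delta n^{-1/2}\sum_js_j\psi_j.$$

Then $f\in\Lambda^{1/2}(M)$ for small $\delta$. A decision is a sign vector $\hat s$. Its gain is $\sin\Xi$, where $\Xi=K^{-1/2}\sum_j\hat s_js_j$.

Any linear combination $h$ of the $\psi_j$ has a primitive with $L^2$ norm $\lesssim\|h\|_0$. So $[h]_{b+g}\lesssim\|h\|_0$, uniformly in $\delta$. In $\mathcal G_n(b)$ we can therefore add Gaussian noise to the observed coefficients and obtain independent $N(c\delta K^{-1/2}s_j,1)$ variables. If $\hat s$ is their sign vector, then $\Xi$ converges in law to $N(c'\delta,1)$, with $c'>0$ independent of $\delta$. The limiting expected gain is $e^{-1/2}\sin(c'\delta)$.

Now take any rule in $\mathcal E_n$ and condition on $X$. Let $\Xi_1$ be the part of $\Xi$ from the open cells $(j\delta,(j+1)\delta)$ that meet $X$. There are at most $n$ of them. The rest of $\Xi$ is symmetric and independent of $\Xi_1$, so $|E(\sin\Xi\mid X)|\le|E(\sin\Xi_1\mid X)|$.

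Compare the joint law of the signs, data and decision with the law under which the data are pure noise. Under the latter, $\Xi_1$ is symmetric with variance at most $\delta$. Let $p,p_0$ be the two densities, and put $H^2=\int(\sqrt p-\sqrt{p_0})^2$. The Cauchy–Schwarz inequality and the Kullback–Leibler bound give

$$|E(\sin\Xi_1\mid X)|\le H^2+2H\delta^{1/2},\qquad H^2\le\frac{\delta^2}{2n}\sum_j\|\psi_j\|_X^2. \tag{6.14}$$

We claim that $n^{-1}E\sum_j\|\psi_j\|_X^2=o(1/\delta)$ as $\delta\to0$, uniformly in $n$. For the regular design the sum is zero. Otherwise, let $x_i$ lie in cell $j$, let $d_i$ be its distance to the nearest other design point, and put $e_i=\delta\vee(d_i\wedge1)$. Since $1/g$ is locally integrable, $[h]_{1/g}\lesssim\|h\|_m$ for functions supported in an interval of bounded length.

For the uniform design with $\nu<1$, interpolate $\psi_j|_X$ by $\psi_j$ itself if $d_i\le\delta$, and by a bump of width $e_i$ at $x_i$ otherwise. This gives $\|\psi_j\|_X^2\lesssim e_i^{-2\nu}$. Since $\Pr(d_i\le t)\le2t$, we have $Ee_i^{-2\nu}\lesssim\delta^{1-2\nu}+\log(1/\delta)=o(1/\delta)$.

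For the jittered design, at most one other point lies within $1/4$ of $x_i$. Interpolate by a linear function times a fixed cutoff, which gives $\|\psi_j\|_X^2\lesssim e_i^{-2}$. Since $\Pr(d_i\le t)\le t^2$, we have $Ee_i^{-2}\lesssim\log(1/\delta)$.

This proves the claim. By (6.14), every rule in $\mathcal E_n$ has expected gain $o(\delta)$, uniformly in $n$. For a small fixed $\delta$, the optimal gains in the two experiments stay apart. □

### 6.3 Proof of Theorem 2

Choose a power of two $K$ such that $\ell=n/K$ satisfies $K^{2\alpha}\asymp\ell^{1-2d_+}$. Then $K\ell^{-4d_+}$ is of the order of a negative power of $n$ if $d>1/(8\alpha+2)$, and of a positive power if $d<1/(8\alpha+2)$. The two experiments are Gaussian shifts on $L^2[0,n]$, with means $\mathcal A_a^{-1/2}F$ and $\mathcal A_b^{-1/2}F$.

*The case $d>1/(8\alpha+2)$.* Put $R=\mathcal A_a^{-1/2}-\mathcal A_b^{-1/2}$ and $p=\min(4d,1)$. Let $F$ satisfy the hypothesis of Lemma 7 at a scale $\ell'$. Since $(|\omega|\wedge1)^{2d}(a+g)\asymp1$, the bound (6.10) with exponent $2d$ gives $\|\mu_F\|_0\lessapprox A\ell'^{-2d}$. The spectral theorem, the Cauchy–Schwarz inequality and (6.10) with exponent $p$ then give

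$$\|RF\|_0^2\lesssim\langle\mu_F,\mathcal A_a^{-1}\mu_F\rangle\le[\mu_F]_{1/(a+g)}^2\lessapprox A^2\ell'^{-2d-p}. \tag{6.15}$$

Let $\Pi_K$ be the orthogonal projection on the continuous piecewise polynomials of degree $\lceil\alpha\rceil$ on $K$ equal cells. These satisfy $\ell\|F'\|\lesssim\|F\|$ in $L^2[0,n]$. We apply Lemma 10(1) with $Q=R\Pi_K\mathcal A_b^{1/2}$.

For an orthonormal basis $(e_j)$ of the range of $\Pi_K$, Bessel's inequality gives $\sum_j|\hat e_j|^2\le n$. Splitting frequencies at $1/\ell$, we obtain

$$\|\Pi_K\mathcal A_b^{1/2}\|_{\mathrm{HS}}^2=\sum_j[e_j]_{b+g}^2\lesssim n\ell^{2d-1}+K\ell^{2d}\lesssim K\ell^{2d}.$$

By (6.15), $\|Q\|_{\mathrm{HS}}^2\lessapprox K\ell^{-p}$.

The error in the mean is $R(F-\Pi_KF)$. Write $F-\Pi_KF$ as the sum of $(\Pi_{K'}-\Pi_{K'/2})F$ over dyadic $K<K'\le n$, plus a remainder of norm $O(n^{1/2-\alpha})$. Each term has norm $O(n^{1/2}K'^{-\alpha})$. The resulting bound in (6.15) is monotone in $K'$, so

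$$\|R(F-\Pi_KF)\|_0^2\lessapprox nK^{-2\alpha}\ell^{-2d-p}+n^{1-2\alpha}\lesssim K\ell^{-p}+n^{1-2\alpha}.$$

Since $(1-2d)/(2\alpha)<p$, both errors tend to zero for small $\varepsilon$.

*The case $d<1/(8\alpha+2)$.* Take $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For $\theta\in\mathbb R^K$ put

$$F_\theta=\ell^{d_+-1/2}\sum_{j=0}^{K-1}\theta_j\psi(\cdot/\ell-j).$$

The corresponding $f$ belongs to $\Lambda^\alpha(M)$ when $\max_j|\theta_j|$ is below a small constant. We have $\|F_\theta\|_0^2=\ell^{2d_+}|\theta|^2$. The derivative and the primitive of $F_\theta$ have norms $\lesssim\ell^{-1}\|F_\theta\|_0$ and $\lesssim\ell\|F_\theta\|_0$. By interpolation,

$$[F_\theta]_{1/(a+g)}^2\lesssim|\theta|^2,\qquad[F_\theta]_{b+g}^2\lesssim\ell^{2d_+}\|F_\theta\|_0^2.$$

Let $I_a,I_b$ be the information matrices for $\theta$. The first inequality shows that they are bounded. The second, with Jensen's inequality for the spectral measure of $\mathcal A_b$, gives

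$$\theta^T(I_a-I_b)\theta\ge(b-a)\langle F_\theta,\mathcal A_b^{-2}F_\theta\rangle\gtrsim\ell^{-2d_+}|\theta|^2.$$

Give $\theta$ the prior $N(0,vI)$ with $v=(\log n)^{-2}$. Its mass on the parameter set tends to one, so conditioning on that set changes Bayes risks by $o(1)$. The posterior covariances $C_a=(v^{-1}+I_a)^{-1}$ and $C_b=(v^{-1}+I_b)^{-1}$ satisfy

$$\operatorname{tr}C_b-\operatorname{tr}C_a\gtrsim Kv^2\ell^{-2d_+}\gg vK^{1/2}.$$

In each experiment, the squared error of the posterior mean has expectation equal to the trace and standard deviation $O(vK^{1/2})$. Use the loss $1\{|\hat\theta-\theta|^2>t\}$, with $t$ midway between the two traces. By Anderson's inequality, the posterior mean is a Bayes rule. By Chebyshev's inequality, the Bayes risk tends to zero in $\mathcal G_n(a)$ and to one in $\mathcal G_n(b)$. □

### 6.4 Proof of Corollary 1

If $a\le b$, adding independent white noise turns $\mathcal G_n(a)$ into $\mathcal G_n(b)$. The claims now follow from Theorems 1 and 2 and the triangle inequality. □

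### 6.5 Proof of Corollary 2

Extend $F$ by zero. Then $\|\nabla_sF\|_0^2\lesssim|s|\,\|f\|_{C^{1/2}}^2$. Averaging over $s$, as in Lemma 7, gives $\int(|\omega|\wedge1)|\hat F|^2\lesssim\|f\|_{C^{1/2}}^2\log n$. Since $\mathcal A_a\ge a$ and $|g-g(0)|^2\lesssim|\omega|\wedge1$,

$$\|\mathcal A_a^{-1/2}F-F/\tau\|_0\lesssim\|(\mathcal A_a-\tau^2)F\|_0\le\|(g-g(0))(D)F\|_0\lessapprox\|f\|_{C^{1/2}}.$$

By Lemma 10(2), $\mathcal G_n(a)$ is asymptotically equivalent to (2.1). Theorem 1 and the result quoted in Section 2.1 give the stated equivalences. Taking $f=1$ here and in Section 6.1 gives $\big|\|1\|_X-n^{1/2}/\tau\big|\lessapprox1$ with probability tending to one, which proves the last claim. □

### 6.6 Proof of Proposition 1

For the regular design, uniqueness and rotation invariance force $p_j=1/n$ in (3.2). This gives the stated sum.

For either random design, equal weights give $E|n^{-1}\sum_je^{-2\pi ikt_j}|^2\le1/n$ for $k\ne0$. Hence

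$$Ea_X\le n^{-1}\sum_{k\ne0}g(2\pi k/n)\to\gamma(0),$$

and Fatou's lemma gives $a\le\gamma(0)$.

For $\gamma(x)=e^{-\beta|x|}$, let $s_1,\dots,s_{n-1}$ be the spacings of $X$. The Markov property gives

$$\mathbf 1^T\Sigma^{-1}\mathbf 1=1+\sum_i\frac{(1-e^{-\beta s_i})^2}{1-e^{-2\beta s_i}}=1+\sum_i\tanh(\beta s_i/2).$$

The empirical law of the spacings converges in probability to the law of $S$. Corollary 2 completes the proof. □

## References

Bickel, P. J. and Herzberg, A. M. (1979). Robustness of design against autocorrelation in time I. *Ann. Statist.* **7**, 77–95.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33**, 514–560.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**, 688–707.

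Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279–287.

Cai, T. T. and Brown, L. D. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42**, 313–321.

Carter, A. V. (2009). Asymptotically sufficient statistics in nonparametric regression experiments with correlated noise. *J. Probab. Stat.* **2009**, Article ID 275308.

Cioranescu, D. and Murat, F. (1997). A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, 45–93. Boston: Birkhäuser.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34**, 251–270.

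Dette, H. and Kroll, M. (2022). Asymptotic equivalence for nonparametric regression with dependent errors: Gauss–Markov processes. *Ann. Inst. Statist. Math.* **74**. arXiv:2104.09485.

Dippé, M. A. Z. and Wold, E. H. (1985). Antialiasing through stochastic sampling. *ACM SIGGRAPH Computer Graphics* **19**, 69–78.

Gloria, A. and Otto, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* **39**, 779–856.

Porto, R., Morettin, P., Percival, D. and Aubin, E. (2016). Wavelet shrinkage for regression models with random design and correlated errors. *Braz. J. Probab. Stat.* **30**, 614–652.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957–1982.

Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* **152**, 176–201.

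Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.* **42**, 2557–2585.

Sjöstrand, J. (1995). Wiener type algebras of pseudodifferential operators. *Séminaire sur les Équations aux Dérivées Partielles 1994–1995*, Exp. IV. Palaiseau: École Polytechnique.
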